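# Mixing-Free Analysis of Temporal Difference Learning with Experience Replay: The Cost of Eviction

Claude

*Autonomous unpublished manuscript*

## Abstract

A large replay buffer reduces the error that a constant step-size leaves in temporal-difference (TD) learning, but the known guarantee requires a buffer much longer than the mixing time. We ask how large a first-in-first-out buffer must be to work on *every* Markov chain with a given state coverage. For tabular on-policy TD-learning with uniform replay, we prove that the buffer size necessary and sufficient for a small sup-norm error $\epsilon$ with probability $1-p$ is
$$\Theta\!\left(\frac{\alpha|\mathcal S|v^2}{(1-\gamma)\mu_{\min}\,p\,\epsilon^4}\right).$$
Here $\alpha$ is the step-size, $\gamma$ the discount factor, $v$ bounds the variance of the return, and $\mu_{\min}$ is the smallest stationary probability. No mixing time appears, but the worst-case error decays only as $N^{-1/4}$ in the buffer size $N$. The cause is eviction: as the transitions of a state leave the buffer, the learner refits to the few that remain. Tapering the sampling probabilities at both ends of the same buffer lowers the requirement to $\tilde\Theta\big(|\mathcal S|v/((1-\gamma)\mu_{\min}p\epsilon^2)\big)$, and no age-based sampling rule improves on this beyond logarithmic factors.

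## 1 Introduction

Since the deep Q-network (Mnih et al., 2015), value-based reinforcement learning has commonly combined TD-learning (Sutton, 1988), a constant step-size, and experience replay (Lin, 1992). The last $N$ transitions are kept in a first-in-first-out (FIFO) buffer, and each update uses $L$ of them, drawn uniformly.

Lim and Lee (2024) analyzed this scheme in the tabular on-policy case. For any step-size $\alpha\in(0,1)$, they bounded the limiting root mean squared error by $O(L^{-1/4}+(\tau^{\rm mix}/N)^{1/4})$, where $\tau^{\rm mix}$ is the mixing time. Their argument treats the buffer as an approximation of the stationary distribution. A slowly mixing chain violates this picture, because states disappear from the buffer altogether. The estimate at such a state stays at whatever value it had when its last transition was evicted.

This paper asks how accurate that leftover estimate is, and hence what a buffer guarantees with no assumption on mixing. We obtain three results.

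1. Uniform replay has limiting root mean squared error $O(L^{-1/2}+N^{-1/4})$ on every irreducible chain, with constants free of mixing and hitting times (Theorem 3.5 and Corollary 3.6).
2. The term $N^{-1/4}$ is attained in the worst case, together with its dependence on $\alpha,\gamma,|\mathcal S|,\mu_{\min},v$ and the failure probability (Theorem 3.7).
3. A tapered sampling rule that depends only on $N$ achieves $\tilde O(N^{-1/2})$. Up to logarithms, this is optimal among all rules that sample by age (Corollary 3.8).

### 1.1 Related works

**Experience replay.** The closest work is Lim and Lee (2024). We use their algorithm, their boundedness lemma, and their separation of mini-batch noise from buffer noise. Our analysis differs in three respects.

1. We never compare the empirical distribution of the buffer with the stationary distribution.
2. We prove matching lower bounds.
3. We allow the sampling probability to depend on the age of a transition.

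Di-Castro et al. (2022) studied correlations and asymptotic convergence under replay. Szlak and Shamir (2021) analyzed Q-learning with an unbounded buffer, from which nothing is evicted. Nagaraj et al. (2020), Agarwal et al. (2021) and Nakul et al. (2026) designed other replay schedules for mixing chains. Zhang and Sutton (2017) and Liu and Zou (2017) observed that performance is sensitive to the buffer size, and Korniak et al. (2026) studied recency-weighted sampling empirically. Tapering a data window is a classical device in spectral estimation (Blackman and Tukey, 1958). To our knowledge, the cost of eviction has not been quantified before.

**Non-asymptotic analysis of TD-learning.** The Markovian bounds of Bhandari et al. (2018) and Srikant and Ying (2019) involve the mixing time. Peng (2026) removed it for tabular TD-learning without replay. For rewards in $[0,1]$, the error there is $\tilde O(\sqrt\alpha/(1-\gamma))$ after a transient governed by hitting times. We study accuracies below this step-size floor, where any gain must come from the buffer. Like Peng, we read the trajectory backward.

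Dai and Walter (2021) used the independent loops between visits to a state for policy evaluation. They also noted that return times need not concentrate on the scale of their mean, which our lower bound exploits. Our use of the return variance follows Sobel (1982) and Azar et al. (2013). Monotone comparison arguments for tabular updates appear in Wainwright (2019).

## 2 Preliminaries

### 2.1 Markov chain

Let $P$ be an irreducible transition matrix on a finite set $\mathcal S$, with stationary distribution $\mu$ and $\mu_{\min}:=\min_x\mu(x)$. Periodic chains are allowed. By Kac's formula, the mean return time to $x$ is $1/\mu(x)$ (Levin and Peres, 2017).

The reversed chain has transition matrix $P^*(x,y):=\mu(y)P(y,x)/\mu(x)$. Let $H(y,x)$ be its expected hitting time of $x$ from $y$, with $H(x,x)=0$. Hitting times can be arbitrarily large, but their average along transitions cannot.

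**Lemma 2.1.** $\sum_{x,y}\mu(x)P(x,y)H(y,x)\le|\mathcal S|-1$.

For reversible chains, this is Foster's (1949) identity. Appendix A.3 proves the general form that we need.

### 2.2 Markov decision process

Consider a finite Markov decision process with discount factor $\gamma\in(0,1)$ and a policy $\pi$ that induces $P$. The transition at time $j$ is $O_j:=(S_j,r_{j+1},S_{j+1})$. As in the final iterate theorem of Lim and Lee (2024), the trajectory is stationary. We extend it to all $j\in\mathbb Z$.

**Assumption 2.2.** The rewards satisfy $|r_j|\le R_{\max}$. With $V_{\max}:=R_{\max}/(1-\gamma)$, the number $v\in(0,V_{\max}^2]$ satisfies
$$\operatorname{Var}\Big[\sum_{j\ge0}\gamma^jr_{j+1}\,\Big|\,S_0=x\Big]\le v\quad\text{for all }x\in\mathcal S .$$

The choice $v=V_{\max}^2$ is always valid.

### 2.3 Temporal difference learning

Let $V^\pi$ be the value function. The TD-error at $V^\pi$ is $\delta_j:=r_{j+1}+\gamma V^\pi(S_{j+1})-V^\pi(S_j)$, and $|\delta_j|\le2V_{\max}$. Given $S_j=x$, it has mean zero, and we denote its variance by $\sigma^2(x)$.

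The return minus its mean equals $\sum_{j\ge0}\gamma^j\delta_j$, so the vector of return variances is $(I-\gamma^2P)^{-1}\sigma^2$. The matrix $(I-\gamma P)^{-1}(I-\gamma^2P)=I+\gamma(1-\gamma)(I-\gamma P)^{-1}P$ has sup-norm $1+\gamma$. Hence $\psi:=(I-\gamma P)^{-1}\sigma^2+v\mathbf 1$ satisfies
$$0\le\psi\le3v,\qquad \psi-\gamma P\psi=\sigma^2+(1-\gamma)v\mathbf 1. \tag{1}$$

## 3 Main results

### 3.1 TD-learning with experience replay

A *replay profile* is a probability vector $(w_0,\dots,w_{N-1})$, extended by zero to other integers. The entry $w_a$ is the probability of sampling the transition of age $a$.

> **Algorithm 1: TD-learning with a replay profile**
>
> Fix $\alpha\in(0,1)$ and $V_0$ with $\|V_0\|_\infty\le V_{\max}$. For $k=0,1,\dots$:
>
> 1. Observe $O_k$ and evict $O_{k-N}$, so that the buffer holds $O_{k-N+1},\dots,O_k$.
> 2. Draw $J_{k,1},\dots,J_{k,L}$ independently of everything else, with $\mathbb P[J_{k,i}=j]=w_{k-j}$.
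> 3. Writing $(s_i,r_i,s_i'):=O_{J_{k,i}}$, update
> $$V_{k+1}=V_k+\frac\alpha L\sum_{i=1}^Le_{s_i}\big(r_i+\gamma V_k(s_i')-V_k(s_i)\big).$$

For the upper bounds, let $N\ge4$ and $b:=\lfloor N/4\rfloor$, so that $N\le7b$. We consider two profiles:
$$\text{uniform: } w_a=\frac1N,\qquad\qquad \text{tapered: } w_a=\frac1Z\,N^{-3\,\mathrm{dist}(a,\,[b,\,N-1-b])/b}.$$
Here $Z\in[N/2,N]$ is the normalizing constant. The uniform profile gives the algorithm of Lim and Lee (2024). The tapered profile is flat on the middle half of the buffer and decays geometrically toward both ends. Both satisfy
$$w_a\ge1/N\quad\text{for }b\le a<3b. \tag{2}$$

Let $\bar V_k$ be the conditional mean of $V_k$ given the trajectory. Since the update is affine,
$$\bar V_{k+1}(x)=\bar V_k(x)+\alpha\sum_{j:S_j=x}w_{k-j}\big(r_{j+1}+\gamma\bar V_k(S_{j+1})-\bar V_k(x)\big). \tag{3}$$
We write $\beta_k(x):=\sum_{j:S_j=x}w_{k-j}$ for the sampling weight of state $x$.

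Each updated coordinate is a convex combination of numbers in $[-V_{\max},V_{\max}]$. Thus $\|V_k\|_\infty,\|\bar V_k\|_\infty\le V_{\max}$, as in Lim and Lee (2024). The mini-batch noise can be controlled on every trajectory.

**Lemma 3.1.** For every profile, every $T$ and every $t>0$,
$$\mathbb P\big[\|V_T-\bar V_T\|_\infty>t\big]\le2|\mathcal S|\exp\Big(-\frac{(1-\gamma)Lt^2}{14\alpha V_{\max}^2}\Big).$$

The proof is in Appendix A.4.

### 3.2 Analysis framework

Fix $T>N$ and an accuracy $0<\epsilon\le\epsilon_0:=(1-\gamma)v/V_{\max}$. For $v=V_{\max}^2$, this means $\epsilon\le R_{\max}$. Define
$$m:=\frac{v}{(1-\gamma)\epsilon^2},\qquad\lambda:=\log\frac{8V_{\max}}\epsilon .$$
The number $m$ is the usual order of samples per state needed for accuracy $\epsilon$. The restriction on $\epsilon$ gives
$$\epsilon^2\le\epsilon V_{\max}\le(1-\gamma)v,\qquad 1\le\frac{V_{\max}}{(1-\gamma)^2\epsilon}\le m. \tag{4}$$

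Different states may have left the buffer at very different times, so we give each state its own time origin,
$$t(x):=\max\{j<T-N:S_j=x\}.$$
The states whose origin is much later than that of $x$ form the set
$$Y_x:=\{y:t(y)>t(x)+\ell\},\qquad\ell:=\frac{(1-\gamma)b}{2\lambda}.$$
We will have no control of their estimates while $x$ is being learned, so transitions from $x$ into $Y_x$ are counted as noise.

Fix a sign $\varsigma\in\{-1,1\}$, put $\eta:=\epsilon/(12v)$, and define
$$\xi_j:=\varsigma\delta_j+\eta\big(\gamma\psi(S_{j+1})-\psi(S_j)\big)+2V_{\max}\,1\{S_{j+1}\in Y_{S_j}\},$$
$$\Xi_k(x):=\sum_{j:S_j=x}w_{k-j}\xi_j,\qquad\mathcal E_x:=\alpha\sum_{k=t(x)}^{T-1}\Xi_k(x)^+ .$$
By (1), the middle term of $\xi_j$ has negative mean. It absorbs the noise when the buffer holds many transitions from $x$, and $\mathcal E_x$ adds up what is not absorbed. The next lemma is deterministic.

**Lemma 3.2.** Suppose that (2) holds. Suppose also that every state $x$ has $t(x)\ge0$ and is visited at least $n_0:=21\lambda/(\alpha(1-\gamma))$ times in $(t(x)-b,t(x)]$. Then
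$$\max_y\ \varsigma\big(\bar V_T(y)-V^\pi(y)\big)\le\frac\epsilon2+\sum_x\mathcal E_x .$$

The proof is in Appendix A.5.

### 3.3 Bounds on noise

Let $G_x$ be the event that
$$P(x,Y_x):=\sum_{y\in Y_x}P(x,y)\le\varrho:=\frac{(1-\gamma)\epsilon}{48V_{\max}},$$
and let $G:=\bigcap_xG_x$. Throughout, $C$ and $c$ denote positive absolute constants.

**Lemma 3.3.**

1. With probability at least $1-\dfrac{147|\mathcal S|\lambda}{\alpha(1-\gamma)\mu_{\min}N}$, every $x$ is visited at least $n_0$ times in $(t(x)-b,t(x)]$.
2. $\mathbb P[G^c]\le\dfrac{672|\mathcal S|\lambda m}{\mu_{\min}N}$.

The two profiles differ only in the following estimate.

**Lemma 3.4.** For each sign,
$$\mathbb P\Big[G,\ \sum_x\mathcal E_x>\frac\epsilon4\Big]\le\frac{C|\mathcal S|\,\Phi}{\mu_{\min}N},\qquad 
\Phi:=\begin{cases}\alpha(1-\gamma)m^2&\text{(uniform)},\\ m\log^3N&\text{(tapered)}.\end{cases}$$

The proofs are in Appendices A.6 and A.7.

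### 3.4 Final iterate convergence

Let $t_{\rm cov}$ be the first $t\ge0$ with $\{S_0,\dots,S_t\}=\mathcal S$.

**Theorem 3.5.** Let $\alpha\in(0,1)$, $L\ge1$, $T>N\ge4$ and $0<\epsilon\le\epsilon_0$. For either profile, with $\Phi$ as in Lemma 3.4,
$$
\begin{aligned}
\mathbb P\big[\|V_T-V^\pi\|_\infty>\epsilon\big]\le{}&\underbrace{\frac{C|\mathcal S|\,\Phi}{\mu_{\min}N}}_{E_1:\text{ buffer noise}}+\underbrace{\frac{C|\mathcal S|\lambda}{\mu_{\min}N}\Big(m+\frac1{\alpha(1-\gamma)}\Big)}_{E_2:\text{ local coverage}}\\
&+\underbrace{2|\mathcal S|\exp\Big(-\frac{(1-\gamma)L\epsilon^2}{224\alpha V_{\max}^2}\Big)}_{E_3:\text{ mini-batch noise}}+\underbrace{\mathbb P[t_{\rm cov}\ge T-N]}_{E_4:\text{ transient}}.
\end{aligned}
$$
The same bound without $E_3$ holds for $\bar V_T$.

*Proof.* If $t_{\rm cov}<T-N$, then every $t(x)\ge0$. Apply Lemmas 3.2–3.4 with both signs. Outside an event of probability at most $E_1+E_2+E_4$, they give $\|\bar V_T-V^\pi\|_\infty\le3\epsilon/4$. Lemma 3.1 with $t=\epsilon/4$ finishes the proof. ∎

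The speed of the chain enters only through $E_4$, which asks that each state has been seen once and vanishes as $T\to\infty$. Integrating the tail bound gives the following result, proved in Appendix A.8.

**Corollary 3.6.** There is a constant $K$, depending only on $\alpha,\gamma,|\mathcal S|,\mu_{\min},R_{\max}$ and $v$, such that
$$\limsup_{T\to\infty}\mathbb E\|V_T-V^\pi\|_\infty^2\le\frac{C\alpha V_{\max}^2\log(2|\mathcal S|)}{(1-\gamma)L}+\begin{cases}Cv\sqrt{\dfrac{\alpha|\mathcal S|}{(1-\gamma)\mu_{\min}N}}+\dfrac{K\log^2N}N&\text{(uniform)},\\[3mm]\dfrac{K\log^4N}N&\text{(tapered)}.\end{cases}$$

### 3.5 Lower bound and buffer size

We first explain informally where $m^2$ comes from. Suppose that the last $m$ visits to $x$ are separated from the earlier ones by a gap of $g\le N$ steps. During eviction, these $m$ transitions are the only data on $x$ for $g$ updates. Uniform replay forgets all other data once $\alpha(1-\gamma)mg/N\gtrsim1$, so a gap much shorter than $N$ suffices. Kac's formula permits such a gap with probability about $m/(\mu(x)g)\approx\alpha(1-\gamma)m^2/(\mu(x)N)$. The next theorem makes this precise.

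**Theorem 3.7.** Fix parameters with
$$|\mathcal S|\ge3,\quad\mu_{\min}\le\frac1{4|\mathcal S|},\quad\alpha\le\frac12,\quad p\le10^{-4},\quad v\le\frac{R_{\max}^2}{1-\gamma},\quad\epsilon^2\le\frac{\alpha v}{600}.$$
Suppose that one of the following holds:

1. the profile is uniform and $N\le c\,\dfrac{|\mathcal S|}{\mu_{\min}p}\,\alpha(1-\gamma)m^2$;
2. the profile is arbitrary and $N\le c\,\dfrac{|\mathcal S|}{\mu_{\min}p}\,m$.

Then there are a two-action Markov decision process and a policy with these parameters, inducing a reversible and aperiodic chain, such that for every $L$ and $V_0$,
$$\liminf_{T\to\infty}\mathbb P\big[\|V_T-V^\pi\|_\infty>\epsilon\big]>p.$$

The proof is in Appendix A.9. Taking $p=10^{-4}$ and solving the first condition for $\epsilon$ shows that the square-root term in Corollary 3.6 is attained, up to an absolute constant, for all large $N$.

Call $N$ *sufficient* if $\limsup_T\mathbb P[\|V_T-V^\pi\|_\infty>\epsilon]\le p$ for every process with the given $|\mathcal S|,\mu_{\min},\gamma,R_{\max}$ and $v$.

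**Corollary 3.8.** Take parameters as in Theorem 3.7. Assume also $\epsilon\le\epsilon_0$ and $\lambda\epsilon^2\le\alpha v$, which hold for all small $\epsilon$, and let $L\ge C\alpha V_{\max}^2\log(4|\mathcal S|/p)/((1-\gamma)\epsilon^2)$. Then the smallest sufficient buffer size is
$$\Theta\Big(\frac{\alpha|\mathcal S|v^2}{(1-\gamma)\mu_{\min}\,p\,\epsilon^4}\Big)\ \text{ (uniform)},\qquad\tilde\Theta\Big(\frac{|\mathcal S|v}{(1-\gamma)\mu_{\min}\,p\,\epsilon^2}\Big)\ \text{ (tapered)}.$$
No profile improves on the tapered one by more than logarithmic factors.

*Proof.* We have $\alpha(1-\gamma)m=\alpha v/\epsilon^2\ge\lambda\ge1$. Thus $\lambda/(\alpha(1-\gamma))\le m$ and $\lambda m\le\alpha(1-\gamma)m^2$. The choice of $L$ gives $E_3\le p/2$. The upper bounds now follow from Theorem 3.5, and the lower bounds from Theorem 3.7. ∎

### 3.6 Comparative analysis

Table 1 converts Corollary 3.6 to the Euclidean norm used by Lim and Lee (2024), through $\|\cdot\|_2^2\le|\mathcal S|\|\cdot\|_\infty^2$.

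**Table 1.** Leading terms of the limiting value of $\mathbb E\|V_T-V^\pi\|_2^2$, up to absolute constants, for $R_{\max}=1$ and $v=V_{\max}^2$. The action set is $\mathcal A$.

| Method | Buffer term | Mini-batch term |
|---|---|---|
| Lim and Lee (2024) | $\frac{\lvert\mathcal S\rvert^{7/2}\lvert\mathcal A\rvert}{(1-\gamma)^3\mu_{\min}}\sqrt{\frac{\tau^{\rm mix}}N}$ | $\frac{\lvert\mathcal S\rvert^2}{(1-\gamma)^3\mu_{\min}}\sqrt{\frac{\log(2\lvert\mathcal S\rvert)}L}$ |
| This paper, uniform | $\frac{\lvert\mathcal S\rvert^{3/2}}{(1-\gamma)^{5/2}\sqrt{\mu_{\min}}}\sqrt{\frac\alpha N}$ | $\frac{\alpha\lvert\mathcal S\rvert\log(2\lvert\mathcal S\rvert)}{(1-\gamma)^3L}$ |
| This paper, tapered | $K\lvert\mathcal S\rvert\frac{\log^4N}N$ | $\frac{\alpha\lvert\mathcal S\rvert\log(2\lvert\mathcal S\rvert)}{(1-\gamma)^3L}$ |

For the unchanged algorithm, the mixing time and $|\mathcal A|$ disappear from the leading buffer term, and its dependence on $|\mathcal S|$, $\mu_{\min}$, $\gamma$ and $\alpha$ improves. Up to logarithms, tapering saves a further factor $\alpha v/\epsilon^2$ in memory. This is the squared ratio of the step-size floor $\sqrt{\alpha v}$ to the target accuracy.

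The lower bound also shows that a large buffer is not equivalent to a small step-size. The step-size required by Peng (2026) depends only logarithmically on $|\mathcal S|/p$. The buffer size must grow linearly in $|\mathcal S|/p$, whatever the profile.

The sharpness claims have three limits.

1. They concern the final iterate and the worst case over chains. The hard chain depends on $N$, and a fixed chain may converge faster.
2. The dependence on $1-\gamma$ is sharp when expressed through $v$, in the range $v\le R_{\max}^2/(1-\gamma)$. We do not prove a matching lower bound for larger $v$.
3. We do not claim that the mini-batch term is optimal.

## 4 Conclusion

We determined the buffer size that tabular TD-learning needs when nothing is known about mixing. A FIFO buffer reduces the constant step-size error on every irreducible chain, but under uniform sampling the worst-case rate is exactly $N^{-1/4}$. Tapering the sampling probabilities recovers $N^{-1/2}$ up to logarithms, without any knowledge of the chain. It remains open whether a similar separation holds under function approximation, where an evicted state continues to be updated through shared parameters.

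## References

- Agarwal, N., Chaudhuri, S., Jain, P., Nagaraj, D., and Netrapalli, P. (2021). Online target Q-learning with reverse experience replay. arXiv:2110.08440.
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.
- Bhandari, J., Russo, D., and Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
- Blackman, R. B., and Tukey, J. W. (1958). *The Measurement of Power Spectra*. Dover.
- Dai, F. Z., and Walter, M. R. (2021). Loop estimator for discounted values in Markov reward processes. *AAAI*.
- Di-Castro, S., Mannor, S., and Di Castro, D. (2022). Analysis of stochastic processes through replay buffers. *ICML*.
- Foster, R. M. (1949). The average impedance of an electrical network. *Reissner Anniversary Volume*.
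- Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3.
- Korniak, M., Czarnecki, M., As, Y., Miłoś, P., Abbeel, P., and Nauman, M. (2026). When does non-uniform replay matter in reinforcement learning? arXiv:2605.10236.
- Levin, D. A., and Peres, Y. (2017). *Markov Chains and Mixing Times*. AMS.
- Lim, H.-D., and Lee, D. (2024). Finite-time analysis of temporal difference learning with experience replay. *TMLR*. arXiv:2306.09746.
- Lin, L.-J. (1992). Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*, 8.
- Liu, R., and Zou, J. (2017). The effects of memory replay in reinforcement learning. arXiv:1710.06574.
- Mnih, V., et al. (2015). Human-level control through deep reinforcement learning. *Nature*, 518.
- Nagaraj, D., Wu, X., Bresler, G., Jain, P., and Netrapalli, P. (2020). Least squares regression with Markovian data: Fundamental limits and algorithms. *NeurIPS*.
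- Nakul, M., Li, T., and Pananjady, A. (2026). Multiscale replay: A robust algorithm for stochastic variational inequalities with a Markovian buffer. arXiv:2601.01502.
- Peng, Y. (2026). Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880.
- Sobel, M. J. (1982). The variance of discounted Markov decision processes. *Journal of Applied Probability*, 19.
- Srikant, R., and Ying, L. (2019). Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*.
- Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*, 3.
- Szlak, L., and Shamir, O. (2021). Convergence results for Q-learning with experience replay. arXiv:2112.04213.
- Wainwright, M. J. (2019). Stochastic approximation with cone-contractive operators. arXiv:1905.06265.
- Zhang, S., and Sutton, R. S. (2017). A deeper look at experience replay. arXiv:1712.01275.

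## A Appendix

### A.1 Notations

We write $e_x$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, $1\{\cdot\}$ for an indicator, and $z^+:=\max\{z,0\}$. Inequalities involving vectors are entrywise. Geometric random variables take values in $\{1,2,\dots\}$. A tilde on $O$ or $\Theta$ hides logarithmic factors.

### A.2 Technical lemmas

**Lemma A.1** (Freedman, 1975). Suppose that martingale differences are bounded by $R$ in absolute value and that their conditional variances sum to at most $W$. Then their sum exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2W+2Rt/3))$.

For the next two lemmas, fix $x$ and list its visit times as
$$\dots<t_{-1}<t_0=t(x)<T-N\le t_1<t_2<\cdots.$$
Loop $i$ is the sequence $(O_j)_{t_i\le j<t_{i+1}}$, and its length is $\tau_i:=t_{i+1}-t_i$. Let $\mathcal H_x$ be the $\sigma$-field generated by $t_0$ and loop $0$. The set $Y_x$ consists of the states visited in $(t_0+\ell,T-N)$, so $Y_x$ and $G_x$ are $\mathcal H_x$-measurable. Put $X_i:=\xi_{t_i}$, which is a function of $Y_x$ and loop $i$.

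**Lemma A.2.** The loops with $i\ne0$ are i.i.d., are independent of $\mathcal H_x$, and have mean length $1/\mu(x)$.

*Proof.* Let $Q$ be the law of the process started at $x$ and stopped at its first return. Fix loops $\omega_{-n},\dots,\omega_n$ and a time $t$ with $t<T-N\le t+|\omega_0|$. By stationarity and the Markov property, the probability that $t_0=t$ and that these loops occur is $\mu(x)\prod_iQ(\omega_i)$. This factorization gives independence and the common law $Q$. Kac's formula gives the mean. ∎

**Lemma A.3.** Let $\theta:=\eta/12=\epsilon/(144v)$ and $\zeta:=1/(6912m)$. Then $\theta|X_i|\le1/2$ for all $i$. On $G_x$, for $i\ne0$,
$$\mathbb E[e^{\theta X_i}\mid\mathcal H_x]\le1-\zeta .$$

*Proof.* The three terms of $\xi_j$ are bounded in absolute value by $2V_{\max}$, $\epsilon/4$ and $2V_{\max}$. By (4), $\theta|X_i|\le5V_{\max}\theta\le1/2$.

Put $s^2:=\sigma^2(x)+(1-\gamma)v$. On $G_x$, Lemma A.2, (1) and (4) give
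$$\mathbb E[X_i\mid\mathcal H_x]\le-\eta s^2+2V_{\max}\varrho\le-\frac{\eta s^2}2,$$
$$\mathbb E[X_i^2\mid\mathcal H_x]\le3\Big(\sigma^2(x)+\frac{\epsilon^2}{16}+4V_{\max}^2\varrho\Big)\le3s^2.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E[e^{\theta X_i}\mid\mathcal H_x]\le1-3\theta^2s^2\le1-3\theta^2(1-\gamma)v=1-\zeta.\qquad∎$$

### A.3 Proof of Lemma 2.1

Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto the space $\mathcal U$ of mean-zero functions. The operators $I-P$ and $I-P^*$ are adjoint to each other and invertible on $\mathcal U$. Define $\mathcal K:=(I-P)(I-P^*)^{-1}$ on $\mathcal U$.

For $h_x:=H(\cdot,x)$, first-step analysis and Kac's formula give
$$(I-P^*)h_x=\mathbf 1-\frac{e_x}{\mu(x)}=-\frac{\Pi e_x}{\mu(x)}.$$
Thus $\mu(x)h_x$ differs from $-(I-P^*)^{-1}\Pi e_x$ by a constant. Since $h_x(x)=0$,
$$\mu(x)(Ph_x)(x)=-\mu(x)\big((I-P)h_x\big)(x)=(\mathcal K\Pi e_x)(x).$$
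Summing over $x$ shows that the sum in the lemma equals $\operatorname{tr}\mathcal K$.

If $\nu$ is an eigenvalue of $\mathcal K$, then $(I-P)\varphi=\nu(I-P^*)\varphi$ for some nonzero complex mean-zero $\varphi$. The number $z:=\langle(I-P)\varphi,\varphi\rangle_\mu$ therefore satisfies $z=\nu\bar z$. Its real part is $\frac12\sum_{x,y}\mu(x)P(x,y)|\varphi(x)-\varphi(y)|^2$, which is positive by irreducibility. Hence $|\nu|=1$, and $\operatorname{tr}\mathcal K\le\dim\mathcal U=|\mathcal S|-1$. ∎

### A.4 Proof of Lemma 3.1

Condition on the trajectory. The matrix
$$A_k:=I-\alpha\sum_jw_{k-j}e_{S_j}(e_{S_j}-\gamma e_{S_{j+1}})^\top$$
is nonnegative, and its row $y$ sums to $1-\alpha(1-\gamma)\beta_k(y)$.

Fix $x$. Put $\phi_T:=e_x$ and $\phi_k:=A_k^\top\phi_{k+1}$. Then $\phi_k\ge0$ and $\|\phi_{k+1}\|_1-\|\phi_k\|_1=\alpha(1-\gamma)\beta_k^\top\phi_{k+1}$. It follows that $\|\phi_k\|_1\le1$ and
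$$\sum_{k=0}^{T-1}\beta_k^\top\phi_{k+1}\le\frac1{\alpha(1-\gamma)}. \tag{5}$$

Let $\nu_{k,i}$ be the $i$-th summand in the update of Algorithm 1, minus its conditional mean given the earlier draws. Subtracting (3) and unrolling gives
$$V_T(x)-\bar V_T(x)=\frac\alpha L\sum_{k=0}^{T-1}\sum_{i=1}^L\phi_{k+1}^\top\nu_{k,i}.$$
The terms are martingale differences bounded by $4\alpha V_{\max}/L$. Their conditional variances are at most $(2\alpha V_{\max}/L)^2\beta_k^\top\phi_{k+1}$, and by (5) these sum to at most $4\alpha V_{\max}^2/((1-\gamma)L)$.

We may assume $t\le2V_{\max}$. Lemma A.1 and a union bound over $x$ prove the claim, since $8+16/3\le14$. ∎

### A.5 Proof of Lemma 3.2

Let $u_k:=\varsigma(\bar V_k-V^\pi)-\eta\psi$, so that $u_k\le2V_{\max}$. By (3),
$$u_{k+1}(x)=(1-\alpha\beta_k(x))u_k(x)+\alpha\sum_{j:S_j=x}w_{k-j}\Big(\xi_j-2V_{\max}1\{S_{j+1}\in Y_x\}+\gamma u_k(S_{j+1})\Big). \tag{6}$$
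Define
$$f(t):=2V_{\max}\exp\Big(-\frac\lambda b\min\{(t-b)^+,b\}\Big),\qquad F_k:=\alpha\sum_x\sum_{t(x)\le l<k}\Xi_l(x)^+.$$
We show by induction on $k\in\{0,\dots,T\}$ that
$$u_k(x)\le f(k-t(x))+F_k\quad\text{for all }x. \tag{7}$$
If $k\le t(x)$, the right side is at least $2V_{\max}$. This covers $k=0$, and it leaves only the step from $k$ to $k+1$ at states with $t(x)\le k$.

Put $\gamma':=1-(1-\gamma)/3$. If $y\notin Y_x$, then $k-t(y)\ge k-t(x)-\ell$, and so
$$\gamma f(k-t(y))\le\gamma e^{\lambda\ell/b}f(k-t(x))\le e^{-(1-\gamma)/2}f(k-t(x))\le\gamma'f(k-t(x)).$$
If $y\in Y_x$, we use $u_k(y)\le2V_{\max}$. In both cases,
$$\gamma u_k(y)-2V_{\max}1\{y\in Y_x\}\le\gamma'f(k-t(x))+F_k .$$
Substituting into (6) yields
$$u_{k+1}(x)\le\Big(1-\frac{\alpha(1-\gamma)\beta_k(x)}3\Big)f(k-t(x))+F_k+\alpha\Xi_k(x).$$

The last two terms sum to at most $F_{k+1}$. The function $f$ is unchanged by the step unless $b\le k-t(x)<2b$, in which case it is multiplied by $e^{-\lambda/b}$. For these $k$, all visits in $(t(x)-b,t(x)]$ have age in $[b,3b)$. By (2), $\beta_k(x)\ge n_0/N$, and hence
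$$\frac{\alpha(1-\gamma)\beta_k(x)}3\ge\frac{7\lambda}N\ge\frac\lambda b.$$
This proves (7).

Finally, $T-t(x)\ge2b$ gives $f(T-t(x))=\epsilon/4$. Also $\eta\psi\le\epsilon/4$ and $F_T=\sum_x\mathcal E_x$. ∎

### A.6 Proof of Lemma 3.3

If $x$ has fewer than $n_0$ visits in $(t(x)-b,t(x)]$, then $\tau_{-1}+\dots+\tau_{-\lfloor n_0\rfloor}\ge b$. By Lemma A.2 and Markov's inequality, this has probability at most $n_0/(\mu(x)b)$. A union bound and $N\le7b$ give the first statement.

For the second statement, read the chain backward from time $T-N-1$. The event $y\in Y_x$ requires that the reversed chain, after first hitting $y$, takes more than $\ell$ steps to hit $x$. By the strong Markov property, its probability is at most $H(y,x)/\ell$. Markov's inequality and Lemma 2.1 give
$$\mathbb P[G^c]\le\frac1{\varrho\ell}\sum_{x,y}P(x,y)H(y,x)\le\frac{|\mathcal S|}{\mu_{\min}\varrho\ell}=\frac{96|\mathcal S|\lambda V_{\max}}{\mu_{\min}b(1-\gamma)^2\epsilon}.$$
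Now apply (4) and $N\le7b$. ∎

### A.7 Proof of Lemma 3.4

Fix $x$ and use the notation of Appendix A.2. Note that $1/(\theta\epsilon)=144(1-\gamma)m$.

**Uniform profile.** Let $t_0\le k<T$. Every visit with $i\le0$ has already entered the buffer, and no visit with $i\ge1$ has been evicted. The visits in the buffer therefore have indices $\{-n+1,\dots,0\}\cup\{1,\dots,n'\}$ for some $n,n'\ge0$ depending on $k$.

A given value $n\ge1$ occurs for at most $\tau_{-n}$ times $k$, and a given value $n'\ge1$ for at most $\tau_{n'}$ times $k$. By subadditivity of the positive part,
$$\mathcal E_x\le\frac\alpha N\sum_{n\ge1}\Big[\tau_{-n}(X_{-n+1}+\dots+X_0)^++\tau_n(X_1+\dots+X_n)^+\Big].$$

Use $z^+\le e^{\theta z-1}/\theta$ together with $\theta X_0\le1$ and $\theta X_n\le1$. The bracket is then at most
$$\frac{\tau_{-n}}\theta\prod_{i=-n+1}^{-1}e^{\theta X_i}+\frac{\tau_n}\theta\prod_{i=1}^{n-1}e^{\theta X_i}.$$
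Within each of these two terms, the factors come from distinct loops other than loop $0$. They are therefore conditionally independent given $\mathcal H_x$. Lemmas A.2 and A.3 give
$$\mathbb E\big[1\{G_x\}\mathcal E_x\big]\le\frac{2\alpha}{N\theta\mu(x)}\sum_{n\ge1}(1-\zeta)^{n-1}=\frac{2\alpha}{N\theta\zeta\mu(x)}.$$
By Markov's inequality, the probability in the lemma is at most
$$\frac{8\alpha|\mathcal S|}{\mu_{\min}N\theta\epsilon\zeta}=\frac{C|\mathcal S|\alpha(1-\gamma)m^2}{\mu_{\min}N}.$$

**Tapered profile.** Put $\Lambda:=3\log N$, $d:=b/\Lambda$ and $n_1:=\lceil e\Lambda/\zeta\rceil$. Call a visit *relevant* if it lies in $(t_0-N,t_0]\cup[T-N,T)$. Only relevant visits contribute to $\mathcal E_x$, and their indices lie in $(-N,N]$. Consider two properties.

- (i) Every nonempty interval of indices $I\subseteq(-N,N]$ satisfies $\theta\sum_{i\in I}X_i\le\Lambda-\zeta|I|$.
- (ii) Every relevant visit has at least $n_1$ visits to $x$ within time distance $d$.

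On $G_x$, Lemma A.3 gives $\mathbb E[\exp(\theta\sum_{i\in I}X_i+\zeta|I|)\mid\mathcal H_x]\le e^{1/2+\zeta}\le e$. There are at most $3N^2$ intervals. Hence the probability that $G_x$ holds and (i) fails is at most $3eN^2e^{-\Lambda}\le9/N$.

For (ii), split $[T-N,T)$ into at most $8\Lambda$ intervals of length at most $d$. For one such interval, let $t_i$ be the first visit at or after its left endpoint. The event $\{i=n\}$ is determined by $\mathcal H_x$ and $\tau_1,\dots,\tau_{n-1}$. Lemma A.2 and Markov's inequality therefore give
$$\mathbb P[t_{i+n_1}-t_i>d]\le\frac{n_1}{\mu(x)d}.$$
Outside this event, every visit in the interval is within distance $d$ of $t_i,\dots,t_{i+n_1}$. Treat $(t_0-N,t_0]$ symmetrically, using the last visit at or before each right endpoint and the $n_1$ loops preceding it. Thus (ii) fails with probability at most
$$\frac{16\Lambda n_1}{\mu(x)d}\le\frac{Cm\log^3N}{\mu(x)N}.$$

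Assume (i) and (ii). Fix $k\in[t_0,T)$ at which $x$ is in the buffer, and let $w^*:=\max_iw_{k-t_i}$. The profile is unimodal, so each set $\{i:w_{k-t_i}>s\}$ is an interval. By (i),
$$\theta\,\Xi_k(x)=\int_0^{w^*}\theta\sum_{i:\,w_{k-t_i}>s}X_i\,\mathrm ds\le\Lambda w^*-\zeta\beta_k(x). \tag{8}$$
Let $a$ be the age of a visit attaining $w^*$. There are two cases.

- If $d\le a\le N-1-d$, the $n_1$ nearby visits from (ii) are all in the buffer, each with weight at least $w^*/e$. Then $\zeta\beta_k(x)\ge\Lambda w^*$, and (8) gives $\Xi_k(x)\le0$.
- Otherwise, $a$ is at distance at least $b-d$ from $[b,N-1-b]$. Then $w^*\le2eN^{-4}$, and (8) gives $\Xi_k(x)\le2e\Lambda/(\theta N^4)$.

The state $x$ is in the buffer for at most $2N$ values of $k\in[t_0,T)$. If (i) and (ii) hold for all states, it follows that
$$\sum_x\mathcal E_x\le\frac{4e|\mathcal S|\Lambda}{\theta N^3}\le\epsilon\,\frac{576e|\mathcal S|m\Lambda}{N^3}.$$
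This is at most $\epsilon/4$ unless $|\mathcal S|m\log N/N$ exceeds an absolute constant, in which case the claimed bound is trivial for large $C$. A union bound over $x$ finishes the proof. ∎

### A.8 Proof of Corollary 3.6

Integrating Lemma 3.1 bounds $\mathbb E\|V_T-\bar V_T\|_\infty^2$ by the first term of the corollary. For the remaining part, write
$$\mathbb E\|\bar V_T-V^\pi\|_\infty^2=\int_0^{2V_{\max}}2\epsilon\,\mathbb P\big[\|\bar V_T-V^\pi\|_\infty>\epsilon\big]\,\mathrm d\epsilon$$
and apply Theorem 3.5. The contribution of $E_4$ vanishes as $T\to\infty$. The range $\epsilon\le N^{-1/2}$ contributes at most $1/N$. For $\epsilon>\epsilon_0$, the bound at $\epsilon_0$ contributes $K/N$ for the uniform profile and $K\log^3N/N$ for the tapered one.

On the remaining range, $E_2$ contributes at most $K\log^2N/N$, and the tapered $E_1$ at most $K\log^4N/N$. The uniform $E_1$ equals $A/\epsilon^4$ with $A=C\alpha|\mathcal S|v^2/((1-\gamma)\mu_{\min}N)$. Since probabilities are at most one, its contribution is at most
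$$\int_0^\infty2\epsilon\min\{1,A/\epsilon^4\}\,\mathrm d\epsilon=2\sqrt A.\qquad∎$$

### A.9 Proof of Theorem 3.7

**The process.** Put
$$n:=|\mathcal S|-2,\qquad M:=\lfloor m/144\rfloor,\qquad q:=\frac{2000p}{nM}.$$
Since $\alpha(1-\gamma)m\ge600$, we have $M\ge m/288$ and $\alpha(1-\gamma)M\ge2$. Also $n\ge|\mathcal S|/3$ and $nMq\le1/5$.

The states are $n$ leaves, a hub $o$ and a trap $z$. Set $\mu(i):=\mu_{\min}$ for each leaf $i$, $\mu(z):=1/2$, and $\mu(o):=1/2-n\mu_{\min}\ge1/4$. Define
$$P(i,o)=q,\qquad P(o,i)=\frac{\mu_{\min}q}{\mu(o)},\qquad P(z,o)=\frac1{4N},\qquad P(o,z)=\frac1{8N\mu(o)},$$
and put all remaining probability on self-loops. This chain is irreducible, aperiodic and reversible with respect to $\mu$.

The policy chooses uniformly between two actions. They do not affect the transitions and give rewards $\pm\sqrt{(1-\gamma)v}$. Then $V^\pi=0$, the rewards are bounded by $R_{\max}$, and the return variance is $v/(1+\gamma)$.

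Let $g:=\lceil2N/(\alpha(1-\gamma)M)\rceil\le N$ in the first case of the theorem, and $g:=N$ in the second. For small enough $c$, both cases give
$$\alpha(1-\gamma)M\sum_{a=N-g}^{N-1}w_a\ge2,\qquad g-1\le\frac{nM}{16000\,p\,\mu_{\min}}=\frac1{8\mu_{\min}q}. \tag{9}$$

**Step 1: some leaf has a short last sojourn.** With probability $\frac12(1-\frac1{4N})^N\ge\frac14$, the chain is at $z$ throughout $[T-N,T]$. Condition on this event and read the chain backward. By reversibility, it has the same transition matrix. Given the sequence of states that it jumps through, its sojourn lengths are independent geometric variables.

For a leaf $i$, let $I_i$ be the set of times in its last sojourn before $T$. Let $g_i$ be the number of steps spent at the hub between $I_i$ and the preceding visit to $i$. The lengths $|I_i|$ are i.i.d. geometric with parameter $q$. They are independent of $(g_1,\dots,g_n)$, which depends only on the jump sequence and the hub sojourns. Each $g_i$ is geometric with parameter $P(o,i)\le4\mu_{\min}q$, so (9) gives $\mathbb P[g_i\ge g]\ge1/2$.

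Each leaf satisfies $M\le|I_i|\le2M$ with probability at least $Mq(1-q)^{2M}\ge Mq/2$. Some leaf therefore does so with probability at least $1-e^{-nMq/2}\ge500p$. Let $x$ be the smallest such leaf, put $I:=I_x$, and let $j_0$ be the visit to $x$ preceding $I$.

The law of $T-j_0$ does not depend on $T$. As $T\to\infty$, the following thus hold together with probability at least $\frac14\cdot500p\cdot\frac12-o(1)$:
$$\max I<T-N,\qquad M\le|I|\le2M,\qquad\min I-j_0\ge g,\qquad j_0\ge0. \tag{10}$$

**Step 2: the learner refits to this sojourn.** Fix a state trajectory satisfying (10). Given also the mini-batch indices, $V_T(x)$ is an affine function of the rewards,
$$V_T(x)=\kappa+\sum_j\kappa_jr_{j+1}.$$
Let $U_k$ be the iterates obtained from the same states and indices, with $U_0=0$ and rewards $r_{j+1}=1\{j\in I\}$. Then $0\le U_k\le1/(1-\gamma)$ and $U_T(x)=\sum_{j\in I}\kappa_j$. Let $\bar U_k$ be the mean of $U_k$ over the mini-batches, and put $D_k:=1-(1-\gamma)\bar U_k(x)\in[0,1]$.

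For $j_0+N\le k<T$, every transition from $x$ in the buffer has its index in $I$. All of them are self-loops except the one at $j_1:=\max I$. By (3),
$$D_{k+1}\le\big(1-\alpha(1-\gamma)\beta_k(x)\big)D_k+\alpha w_{k-j_1}.$$
By (10), each $j\in I$ passes through all the ages $N-g,\dots,N-1$ during this range of $k$. Hence (9) gives $\alpha(1-\gamma)\sum_k\beta_k(x)\ge2$, and
$$D_T\le e^{-2}+\alpha\le2/3.$$

The variable $(1-\gamma)U_T(x)$ thus lies in $[0,1]$ and has mean at least $1/3$. It is therefore at least $1/6$ with probability at least $1/5$. On that event, the Cauchy–Schwarz inequality gives
$$\sum_{j\in I}\kappa_j^2\ge\frac{U_T(x)^2}{2M}\ge\frac1{72M(1-\gamma)^2}. \tag{11}$$

**Step 3: the refitted estimate is inaccurate.** Condition on states and indices satisfying (10) and (11). The rewards remain independent symmetric signs multiplied by $\sqrt{(1-\gamma)v}$. Under this conditioning,
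$$\mathbb E[V_T(x)^2]\ge\frac v{72M(1-\gamma)}=\frac{m\epsilon^2}{72M}\ge2\epsilon^2,\qquad\mathbb E[V_T(x)^4]\le3\big(\mathbb E[V_T(x)^2]\big)^2.$$
The Paley–Zygmund inequality states that $\mathbb P[W>\frac12\mathbb EW]\ge(\mathbb EW)^2/(4\,\mathbb EW^2)$ for $W\ge0$. With $W=V_T(x)^2$, it gives $|V_T(x)|>\epsilon$ with conditional probability at least $1/12$.

Since $V^\pi=0$, the three steps together yield
$$\liminf_{T\to\infty}\mathbb P\big[\|V_T-V^\pi\|_\infty>\epsilon\big]\ge\frac{500p}8\cdot\frac15\cdot\frac1{12}>p.\qquad∎$$
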